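# INVARIANT BALLS AND STRONG CONVERGENCE OF TWO-RESOLVENT METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorems of Thuy, Hoai and Hoa. These theorems concern two methods for a strongly monotone, Lipschitz variational inequality over the nonempty zero set of a maximal monotone operator in a real Hilbert space. One resolvent parameter is fixed and the other is an arbitrary positive sequence. The step sizes tend to zero and have infinite sum, and the errors are summable in norm or of smaller order than the step sizes. We show that each closed ball of positive radius centered at the solution is eventually invariant under the iteration maps. Since these maps are eventually contractions, the distance from the iterates to the ball tends to zero. The proof needs no boundedness or asymptotic regularity of the iterates, no subsequence of them, and no lemma of Maingé type.

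## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A$ is a maximal monotone operator in $H$ whose zero set $\Gamma:=A^{-1}(0)$ is nonempty. For $r>0$ we write $J_r:=(I+rA)^{-1}$. The mapping $F:H\to H$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, with $\eta,L>0$. The problem is to find

$$p_*\in\Gamma\quad\text{such that}\quad\langle Fp_*,p_*-p\rangle\le 0\quad\forall p\in\Gamma. \tag{1.1}$$

The proximal point method $x^{k+1}=J_{r_k}x^k$ converges weakly to a point of $\Gamma$ when $\inf_k r_k>0$ (Rockafellar [13]), but it may fail to converge in norm (Güler [8]). Kamimura and Takahashi [10] obtained norm convergence by averaging each step with a fixed anchor and letting $r_k\to\infty$. Buong et al. [5] treated summable $r_k$, at the cost of $k$ resolvents in the $k$th step.

Thuy, Hoai and Hoa [17] removed all restrictions on the positive numbers $r_k$ by inserting one resolvent with a fixed parameter $c>0$. Their methods start from any $z^1\in H$ and read

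$$z^{k+1}=J_{r_k}J_c(I-t_k\mu F)z^k+e^k \tag{1.2}$$

and

$$z^{k+1}=(1-\beta_k)(I-t_k\mu F)J_cz^k+\beta_kJ_{r_k}z^k+e^k. \tag{1.3}$$

We consider them for a constant $\mu>0$ under the following conditions:

(C1) $t_k\in(0,1)$, $t_k\to0$ and $\sum_k t_k=\infty$;

(C2) $r_k>0$ for all $k$;

(C3) $\sum_k\|e^k\|<\infty$ or $\|e^k\|/t_k\to0$;

(C4) $0\le\beta_k\le b$ for all $k$, with a constant $b<1$.

Theorems 3.1 and 3.2 of [17] state that both methods converge strongly to $p_*$ if, in addition, $\mu<2\eta/L^2$ and, for (1.3), $\inf_k\beta_k>0$.

The proof in [17] passes to an error-free sequence, shows that it is bounded, and derives a recursion for its squared distance to $p_*$. It then distinguishes whether or not this distance is eventually nonincreasing, and in the second case it selects indices by Maingé's lemma [11]. Each case needs a vanishing residual and a limsup inequality. The estimates are made separately for the two methods.

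The shortest arguments we know for results of this kind quote a lemma on real sequences that absorbs the two cases, such as those of Saejung and Yotkaew [15] and He and Yang [9]. Alternatively, they quote a convergence theorem for strongly quasi-nonexpansive sequences [3, 14], as Aoyama does in [1]. The selection of indices then takes place inside the quoted result. The recent analysis of Halpern's method in $\mathbb R^n$ by Barros et al. also rests on a subsequence lemma [4, Lemma 3.1]. This raises a question:

*Can the convergence of* (1.2) *and* (1.3) *be proved without examining subsequences of the iterates at all?*

It can. Write either method as $z^{k+1}=T_kz^k+e^k$, and let $B$ be a closed ball of positive radius centered at $p_*$. We prove that $T_k(B)\subset B$ for all large $k$. A contraction that preserves a set also contracts the distance to that set. Hence, for a constant $\sigma>0$ and all large $k$,

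$$\operatorname{dist}(z^{k+1},B)\le(1-\sigma t_k)\operatorname{dist}(z^k,B)+\|e^k\|. \tag{1.4}$$

This is the only estimate on the iterates that we need.

Several ingredients are known. The contraction property of $I-t\mu F$ underlies Yamada's method [19]. Recursions like (1.4), for the distance between two orbits, are used by Suzuki [16], by Aoyama and Kimura [2], and in [17] to remove the errors. Fukushima [7], Yamada and Ogura [20] and Cegielski et al. [6] follow the distance to the constraint set, and they use the fact that near this set a small step along $-F$ leads toward the solution. They work in finite dimensions or under a quasi-shrinking hypothesis. Our one passage to a weak limit is the usual demiclosedness argument. What appears to be new is the invariance of small balls about $p_*$ and its use through (1.4).

Section 2 contains the standard tools, with proofs. In Section 3 we prove the invariance property and both convergence theorems. Section 4 illustrates the invariance on the real line.

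## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. We use four classical facts without proof:

- $J_r$ is single-valued and defined on all of $H$ (Minty [12]).
- $P_Cx$ exists and is the only $z\in C$ with $\langle x-z,y-z\rangle\le0$ for all $y\in C$.
- A contraction of $H$ has exactly one fixed point.
- A bounded sequence in $H$ has a weakly convergent subsequence.

The three lemmas below are well known; see [19] for a form of the first and [18] for the third.

The assumptions on $F$ mean that

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Fx-Fy\|\le L\|x-y\|\qquad\forall x,y\in H.$$

We may take $L\ge\eta$. Put

$$G_t:=I-t\mu F,\qquad\tau:=\mu\eta/2,\qquad\bar t:=\eta/(\mu L^2).$$

**Lemma 2.1.** *For $0<t\le\bar t$, the mapping $G_t$ is a contraction with constant $1-\tau t$.*

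*Proof.* We have $\tau t\le1/2$ and

$$\|G_tx-G_ty\|^2\le(1-2t\mu\eta+t^2\mu^2L^2)\|x-y\|^2\le(1-2\tau t)\|x-y\|^2\le(1-\tau t)^2\|x-y\|^2.\qquad\square$$

**Lemma 2.2.** *For $r>0$, the mapping $J_r$ is nonexpansive, and*

$$\|J_rx-p\|^2+\|x-J_rx\|^2\le\|x-p\|^2\quad\forall x\in H,\ p\in\Gamma. \tag{2.1}$$

*In particular, $J_r$ maps every closed ball centered at a point of $\Gamma$ into itself.*

*Proof.* Since $(x-J_rx)/r\in AJ_rx$ and $A$ is monotone, the vectors $J_rx-J_ry$ and $(x-J_rx)-(y-J_ry)$ have a nonnegative inner product. Their sum is $x-y$, so their squared norms add up to at most $\|x-y\|^2$. This gives nonexpansiveness, and the choice $y=p=J_rp$ gives (2.1). $\square$

**Lemma 2.3.** *Assume* (C1) *and* (C3), *and let $\sigma>0$. If $d_k\ge0$ and $d_{k+1}\le(1-\sigma t_k)d_k+\|e^k\|$ for all large $k$, then $d_k\to0$.*

*Proof.* Fix $\rho>0$ and put $h_k:=\max\{\|e^k\|-\rho\sigma t_k,0\}$. Either alternative in (C3) gives $\sum_kh_k<\infty$. For large $k$ we have $\sigma t_k<1$ and $d_{k+1}-\rho\le(1-\sigma t_k)(d_k-\rho)+h_k$. Hence, for large $m$ and all $n\ge m$,

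$$d_{n+1}\le\rho+d_m\prod_{k=m}^n(1-\sigma t_k)+\sum_{k\ge m}h_k.$$

By (C1), the product tends to $0$ as $n\to\infty$. Let $n\to\infty$, then $m\to\infty$, then $\rho\to0$. $\square$

Finally, since $A$ is maximal monotone,

$$\Gamma=\{q\in H:\ \langle v,w-q\rangle\ge0\ \text{ whenever }v\in Aw\}. \tag{2.2}$$

Thus $\Gamma$ is closed and convex. Problem (1.1) is equivalent to $p_*=P_\Gamma G_{\bar t}\,p_*$, and $P_\Gamma G_{\bar t}$ is a contraction. So (1.1) has exactly one solution $p_*$.

## 3. Main results

We begin with the invariance property, which involves no iterates.

**Proposition 3.1.** *Let $c,\mu,\varepsilon>0$ and $B:=\{x\in H:\|x-p_*\|\le\varepsilon\}$. Then, for all sufficiently small $t>0$,*

$$J_cG_t(B)\subset B\quad\text{and}\quad G_tJ_c(B)\subset B.$$

*Proof.* Write $J:=J_c$, and note that $J(B)\subset B$ and $M:=\sup_{x\in B}\|Fx\|<\infty$. If the assertion fails, there are positive numbers $s_n\to0$ and points $x^n\in B$ such that $JG_{s_n}x^n$ or $G_{s_n}Jx^n$ lies outside $B$. Both of these points are within distance $s_n\mu M$ of $Jx^n$, so

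$$\varepsilon-s_n\mu M<\|Jx^n-p_*\|\le\|x^n-p_*\|\le\varepsilon. \tag{3.1}$$

By (2.1), it follows that $x^n-Jx^n\to0$. After passing to a subsequence, $x^n$ and $Jx^n$ therefore have a common weak limit $q$. Whenever $v\in Aw$, monotonicity gives

$$0\le\langle v-(x^n-Jx^n)/c,\ w-Jx^n\rangle\to\langle v,w-q\rangle.$$

Hence $q\in\Gamma$, by (2.2).

Since $J(B)\subset B$, we can choose $y^n\in\{x^n,Jx^n\}\subset B$ with $G_{s_n}y^n\notin B$. Then

$$0<\|G_{s_n}y^n-p_*\|^2-\|y^n-p_*\|^2\le-2s_n\mu\langle Fy^n,y^n-p_*\rangle+s_n^2\mu^2M^2.$$

Together with the strong monotonicity of $F$, this yields

$$\eta\|y^n-p_*\|^2+\langle Fp_*,y^n-p_*\rangle\le\langle Fy^n,y^n-p_*\rangle<s_n\mu M^2/2.$$

Now $y^n\rightharpoonup q$, and $\|y^n-p_*\|\to\varepsilon$ by (3.1). In the limit, $\langle Fp_*,p_*-q\rangle\ge\eta\varepsilon^2>0$, which contradicts (1.1). $\square$

**Theorem 3.2.** *Let $A$ be maximal monotone in a real Hilbert space $H$, with $\Gamma\ne\emptyset$. Let $F:H\to H$ be strongly monotone and Lipschitz continuous, and let $c,\mu>0$. Under* (C1)–(C3), *every sequence generated by* (1.2) *converges strongly to the unique solution $p_*$ of* (1.1).

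*Proof.* Fix $\varepsilon>0$ and let $B$ be as in Proposition 3.1. Put $T_k:=J_{r_k}J_cG_{t_k}$ and $\sigma:=\tau$. Since $t_k\to0$, Proposition 3.1 and Lemmas 2.1 and 2.2 show that, for all large $k$,

$$T_k(B)\subset B\quad\text{and}\quad T_k\ \text{is}\ (1-\sigma t_k)\text{-Lipschitz}. \tag{3.2}$$

For these $k$ the point $T_kP_Bz^k$ lies in $B$, and so

$$\operatorname{dist}(z^{k+1},B)\le\|T_kz^k+e^k-T_kP_Bz^k\|\le(1-\sigma t_k)\operatorname{dist}(z^k,B)+\|e^k\|.$$

Lemma 2.3 gives $\operatorname{dist}(z^k,B)\to0$, that is, $\limsup_k\|z^k-p_*\|\le\varepsilon$. Since $\varepsilon$ was arbitrary, $z^k\to p_*$. $\square$

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2 and condition* (C4), *every sequence generated by* (1.3) *converges strongly to $p_*$.*

*Proof.* Take $B$ as before, and put $T_k:=(1-\beta_k)G_{t_k}J_c+\beta_kJ_{r_k}$ and $\sigma:=(1-b)\tau$. For large $k$, both $G_{t_k}J_c$ and $J_{r_k}$ map the convex set $B$ into itself, and hence so does $T_k$. For large $k$, its Lipschitz constant is at most

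$$(1-\beta_k)(1-\tau t_k)+\beta_k\le1-\sigma t_k.$$

Thus (3.2) holds, and the preceding proof used no other property of $T_k$. $\square$

**Remark 3.4.**

(1) Theorems 3.2 and 3.3 contain Theorems 3.1 and 3.2 of [17], respectively. The assumptions $\mu<2\eta/L^2$ and $\inf_k\beta_k>0$ are not needed. The first of them could also be removed by rescaling $t_k$.

(2) The proofs use only that $J_{r_k}$ is nonexpansive and fixes $p_*$. This explains why $r_k$ may be arbitrary: any self-mappings of $H$ with these two properties can replace the $J_{r_k}$.

(3) For $Fx=x-u$ with $u\in H$ and $\mu=1$, we have $G_tx=tu+(1-t)x$. Then (1.2) and (1.3) are anchored proximal point methods, and their limit is $P_\Gamma u$.

## 4. An illustrative example

Take $H=\mathbb R$, $Ax=x$, $Fx=x-1$ and $\mu=1$. Then $\Gamma=\{0\}$, $p_*=0$, and

$$J_cG_tx=\frac{(1-t)x+t}{1+c},\qquad G_tJ_cx=\frac{(1-t)x}{1+c}+t.$$

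Let $t,\varepsilon\in(0,1)$ and $B=[-\varepsilon,\varepsilon]$. On $B$, both maps attain their largest absolute value at $x=\varepsilon$. Therefore

$$J_cG_t(B)\subset B\iff t\le\frac{c\varepsilon}{1-\varepsilon},\qquad G_tJ_c(B)\subset B\iff t\le\frac{c\varepsilon}{1+c-\varepsilon}.$$

Neither map fixes $p_*$, yet both preserve $B$ once $t$ is below a threshold depending on $\varepsilon$.

The fixed resolvent $J_c$ cannot be omitted. The map $G_t$ alone never preserves $B$, because $G_t\varepsilon>\varepsilon$. Moreover, the iteration $z^{k+1}=J_{r_k}G_{t_k}z^k$ with $r_k=t_k$ and $z^1=1/2$ stays at $1/2$, so it does not converge to $p_*$.

## 5. Conclusion

Under (C1)–(C4), the maps defining (1.2) and (1.3) eventually preserve each closed ball of positive radius centered at $p_*$. One weak compactness argument proves this for both methods. The two convergence theorems of [17], including their error terms, then follow from a single linear recursion for the distance to the ball.
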